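# Uniform Convergence of Finite Markovian Simulations: An Exact Criterion, and Failure under Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the performance functions computed from one long simulation run with common random numbers converge uniformly in the parameter. An exact criterion is proved for finite irreducible discrete event systems with exponential clocks and state-dependent speeds, parametrized by the mean clock lengths. The uniform law of large numbers holds for all finite-memory rewards, random rewards included, if and only if the derivatives computed by infinitesimal perturbation analysis grow subexponentially, uniformly in the parameter. We then classify closed single-class exponential networks of two or more processor-sharing or infinite-server stations, simulated with separate random-number streams for each customer. The average time between service completions converges uniformly exactly when there are at most two customers or there is no processor-sharing station. In all other cases, the sample optimal values are asymptotically too small by at least a fixed amount, although the sample functions are Lipschitz continuous and have unbiased gradients.

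**Key Words.** Uniform laws of large numbers, sample-path optimization, infinitesimal perturbation analysis, Lyapunov exponents, processor sharing.

## 1. Introduction

Sample-path methods optimize a steady-state performance measure by fixing the random numbers of a simulation and treating its output as a deterministic function (Refs. 1 and 2). The parameter is then chosen after the random numbers have been used, so the ergodic theorem does not justify the procedure. This paper concerns the stronger limit theorem that is needed.

Let $f_n(\theta)$ be the average performance over the first $n$ events of a run with parameter $\theta\in\Theta\subset\mathbb R^d$. Suppose that $f_n(\theta)\to f(\theta)$ with probability one (w.p.1) for each fixed $\theta$. The question is whether

$$\lim_{n\to\infty}\ \sup_{\theta\in\Theta}|f_n(\theta)-f(\theta)|=0,\qquad\text{w.p.1}.\tag{1}$$

For gradient descent with increasing precision, Shapiro and Wardi (Ref. 1) used the stronger property that the generalized gradients satisfy

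$$\lim_{n\to\infty}\ \sup_{\theta\in\operatorname{int}\Theta}\ \sup_{g\in\partial f_n(\theta)}\|g-\nabla f(\theta)\|=0,\qquad\text{w.p.1}.\tag{2}$$

They treated convex sample functions with a differentiable limit, and regenerative processes whose cycle lengths and cycle sums have integrable suprema over $\theta$. The general case is difficult because runs with nearby parameters eventually order two events differently, and may never agree again. Thus $f_n$ need not be an average of iid functions of $\theta$, even if each $f_n(\theta)$ is an average over iid cycles.

We show that (1) is governed by the size $\Lambda_n(\theta)$ of the derivatives computed along the run by infinitesimal perturbation analysis (IPA, Refs. 3 and 4). For finite irreducible systems with exponential clocks, w.p.1 the error is eventually at most

$$C\sqrt{\log(n\Lambda_n(\theta))/n}$$

at all $\theta$ simultaneously. When all mean clock lengths are free parameters, uniform subexponential growth of $\Lambda_n$ is also necessary for (1) to hold over the class of rewards defined in Section 3. For countable state spaces and nonexponential clocks, we derive (1), and (2) for continuous sample functions, from pointwise tail estimates. That result assumes that speeds are bounded below and that no event slows down another clock.

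Slowing down is what happens under processor sharing. We prove that three customers and one processor-sharing station destroy (1) in the closed networks of Section 4, when each customer carries its own random numbers. These are classical product-form networks (Ref. 5). They are regenerative for every $\theta$, and IPA is unbiased for every run length.

Earlier uniform laws for a single run of a parameter-dependent process use convexity or regeneration as above, contraction (Duffie and Singleton, Ref. 6), or monotonicity (Santos, Ref. 7). The recent uniform laws for subdifferentials of Tian and Royset (Ref. 8) concern averages of independent random functions. Exponentially growing pathwise gradients have been studied in chaotic and feedback models (Refs. 9 and 10), where the concern is their variance. The closest precedent for our negative results is due to Gorodetski and Kleptsyn (Ref. 11). They found a dense random set of parameters at which a product of random matrices has atypical growth.

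Several ideas in the proofs are borrowed. Shifting all coordinates at once is a device from Wegner estimates (Ref. 12). The passage from many sample patterns to failure of a uniform law follows Vapnik and Chervonenkis (Ref. 13). Steering a chaotic system by small parameter changes goes back to Ott, Grebogi, and Yorke (Ref. 14), and we measure the effect of a change as in the theory of perturbation realization (Ref. 3).

Section 2 describes the model and proves a comparison inequality. Section 3 establishes the criterion. Section 4 treats processor sharing, and Section 5 concludes.

## 2. Comparison of Nearby Runs

We use the generalized semi-Markov description of a discrete event system (Ref. 4). There is a countable set of states and a finite set $\mathcal E$ of event types. In state $s$, each active event $e$ has a clock that runs down at speed $v_e(s)\in[0,1]$, and at least one speed is positive.

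When a running clock $e$ reaches zero, the system moves to state $s'$ with probability $p(s'|s,e)$. Ties are broken in a fixed order. The transition $(s,e,s')$ specifies which of the other clocks continue. The rest are canceled, and each event active in $s'$ without a continuing clock receives a new one. The initial state $s_0$ is fixed, and its clocks are new.

The set $\Theta$ is convex and compact, with nonempty interior. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the vector of ones, and $\mathbf 1_j$ for a coordinate vector. Positive constants $c,C$ may change from line to line. The following assumptions are in force throughout.

**Assumption 2.1.** A new clock of type $e$ has length $\alpha_e(\theta)+\beta_e(\theta)\xi$, where $\alpha_e\ge0$ and $\beta_e>0$ are affine on $\Theta$. The positive random variable $\xi$ has finite mean and a density $q_e$ of bounded variation.

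**Assumption 2.2.** Each $\xi$ and each routing decision is generated by inversion from one term of an iid uniform sequence $U_1,U_2,\dots$, common to all $\theta$. The index used for a given draw depends only on the states and events that have occurred. No index is used twice in a run, and the first $n$ events use only indices up to $Cn$.

This allows a single stream of random numbers, or separate streams for finitely many servers or customers.

A *history* is a possible sequence $w=(s_0,e_1,s_1,\dots,e_n,s_n)$. It determines which random numbers are used for which purpose. Let $R_w$ be the event that its routing numbers select the states of $w$. Let $\ell^w(\theta)$ be the vector of lengths of the clocks set along $w$, of which there are at most $|\mathcal E|(n+1)$.

The *gaps* of a run are its holding times $\tau_1,\dots,\tau_n$, together with the remainders of the clocks that were canceled or are unexpired after the $n$th event. The length of a clock is the sum of speed times holding time over its life, plus its remainder if it has one. Hence the gap vector $z$ satisfies

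$$\ell^w=M_wz,\qquad 0\le M_w\mathbf 1\le(n+1)\mathbf 1,\tag{3}$$

where the square matrix $M_w$ depends only on $w$.

**Lemma 2.1.** The matrix $M_w$ is invertible. Put $z^w(\theta)=M_w^{-1}\ell^w(\theta)$. If the run at $\theta$ has history $w$, then $R_w$ occurs and $z^w(\theta)\ge0$. Conversely, if $R_w$ occurs and all entries of $z^w(\theta)$ are positive, then the run has history $w$.

**Proof.** List the expiring clocks first, in order of expiration. The $k$th involves only $\tau_1,\dots,\tau_k$, with a positive coefficient on $\tau_k$. Each other clock has coefficient one on its own remainder. Thus $M_w$ is triangular with positive diagonal, and the first implication follows.

For the converse, suppose that the run has followed $w$ for $k-1$ events. The clock of $e_k$ then shows its speed times $\tau_k$. Every other active clock shows more than its speed times $\tau_k$, because its length contains a later positive term. Hence $e_k$ occurs next. □

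Denote the history and the gaps of the actual run by $W_n(\theta)$ and $Z_n(\theta)$, and its event times by $T_k(\theta)$. The affine function $z^w(\cdot)$ gives the gaps with the order of events frozen, so its gradients are those computed by IPA. Define

$$\Lambda_n(\theta)=1+\max_i\|\nabla z_i^w\|,\qquad w=W_n(\theta).$$

Let $\Omega_n$ be the event that every value $\xi$ obtainable from $U_1,\dots,U_{Cn}$, for any type $e$, satisfies

$$\xi\le n^3,\qquad \operatorname{Var}\big(q_e;[\xi,\xi+n^{-6}]\big)\le n^{-3}q_e(\xi),\tag{4}$$

where Var denotes total variation. For one value, the first condition fails with probability $O(n^{-3})$. The second fails with probability at most

$$n^3\int\operatorname{Var}\big(q_e;[x,x+n^{-6}]\big)\,dx=O(n^{-3}).$$

Therefore $\mathbb P(\Omega_n^c)=O(n^{-2})$, and w.p.1 $\Omega_n$ occurs for all large $n$.

For a set $B$ of pairs $(w,z)$, let $B^\delta$ consist of the pairs $(w,z')$ with $|z'-z|<3\delta$ for some $(w,z)\in B$.

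**Theorem 2.1.** The following holds for all sufficiently large $n$. Let $\theta_0\in\Theta$, $0<\delta\le n^{-8}$, $\Lambda\ge1$, and $B$ be arbitrary. Let $F$ be the event that some $\theta\in\Theta$ satisfies

$$\|\theta-\theta_0\|\le\delta/\Lambda,\qquad\Lambda_n(\theta)\le\Lambda,\qquad(W_n(\theta),Z_n(\theta))\in B.$$

Then, with outer probability if necessary,

$$\mathbb P(F\cap\Omega_n)\le2\,\mathbb P\{(W_n(\theta_0),Z_n(\theta_0))\in B^\delta\}.\tag{5}$$

**Proof.** Put $D_w=\{z\ge0:(w,z)\in B^\delta\}$. If $\theta$ realizes $F$ with history $w$, then $R_w$ occurs and $|z^w(\theta_0)-z^w(\theta)|\le\delta$. Consequently,

$$z^w(\theta_0)+\delta\mathbf 1\in D_w.\tag{6}$$

Let $q$ be the joint density of $\ell^w(\theta_0)$, and let $h=\delta M_w\mathbf 1$. By (3), adding $h$ increases each underlying $\xi$ by at most $n^{-6}$ when $n$ is large. For every $\ell$ whose underlying values satisfy (4), it follows that

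$$q(\ell)\le(1-n^{-3})^{-|\mathcal E|(n+1)}q(\ell+h)\le2q(\ell+h).$$

The event $R_w$ is independent of $\ell^w(\theta_0)$. Hence the probability that $\Omega_n$, $R_w$, and (6) all hold is at most

$$2\,\mathbb P(R_w)\int_{\ell+h\in M_wD_w}q(\ell+h)\,d\ell=2\,\mathbb P\{R_w,\ z^w(\theta_0)\in D_w\}.$$

Since $z^w(\theta_0)$ has a density, w.p.1 none of its entries is zero. By Lemma 2.1, the right-hand side equals $2\,\mathbb P\{W_n(\theta_0)=w,\ Z_n(\theta_0)\in D_w\}$. Summing over $w$ gives (5). □

## 3. Criterion for Uniform Convergence

We call the system *Markovian* if the following assumption holds.

**Assumption 3.1.** The state space is finite, $\alpha_e=0$, each $\xi$ is exponential with mean one, and the resulting Markov chain is irreducible.

For fixed $\theta$, the transitions $u_k=(s_{k-1},e_k,s_k)$ then form a finite irreducible chain. Its transition probabilities are smooth in $\theta$ and have fixed support. We consider the performance measures

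$$f_n(\theta)=n^{-1}\sum_{k=m}^n\big[r(u_{k-m+1},\dots,u_k,\sigma_k)+b(s_{k-1})\tau_k\big].\tag{7}$$

The memory $m\ge1$ and the real functions $r,b$ are arbitrary. The $\sigma_k$ are iid symmetric signs, independent of the $U_i$ and common to all $\theta$, which allow a reward to be random. The limit $f(\theta)$ is the stationary mean of the summand.

Let $y_k\in\mathbb R^{\mathcal E}$ be the vector of clock readings after the $k$th event, with zeros for inactive events. Then

$$y_k=A(u_k)y_{k-1}+(\text{lengths of the new clocks}).\tag{8}$$

Here $A(s,e,s')x$ is obtained from $x-v(s)x_e/v_e(s)$ by setting to zero all entries except those of the continuing clocks. Each gap is a linear function of one $y_k$, with bounded coefficients.

Let $a_m(\theta)$ be the stationary mean of $\log^+\|A(u_m)\cdots A(u_1)\|$. This sequence is subadditive, and we put

$$\gamma(\theta)=\lim_{m\to\infty}a_m(\theta)/m\ge0.$$

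**Theorem 3.1.** Suppose that the system is Markovian.

(i) For each performance measure (7), there is a constant $C$ such that w.p.1, for all large $n$,

$$|f_n(\theta)-f(\theta)|\le C\sqrt{\log(n\Lambda_n(\theta))/n},\qquad\text{for all }\theta\in\Theta.\tag{9}$$

(ii) Suppose also that $\Theta\subset(0,\infty)^{\mathcal E}$ and $\beta_e(\theta)=\theta_e$. Then (1) holds for every performance measure (7) if and only if

$$\lim_{n\to\infty}n^{-1}\sup_{\theta\in\Theta}\log\Lambda_n(\theta)=0,\qquad\text{w.p.1}.\tag{10}$$

Both properties fail if $\gamma(\theta)>0$ at a single point of $\Theta$.

**Remark 3.1.** Inequality (9) applies to a parameter selected by any optimization method, and it involves the IPA derivatives only at that parameter. It holds even if $f_n$ is discontinuous and IPA is biased.

**Proof of Theorem 3.1.** (i) The blocks of $m$ transitions form a finite irreducible chain. Hence $f$ is Lipschitz continuous, and the Poisson equation has a solution bounded over $\Theta$. It follows that $n(f_n(\theta)-f(\theta))$ differs by a bounded amount from a martingale whose increments have uniformly exponential conditional tails. Bernstein's inequality gives

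$$\sup_\theta\mathbb P\{|f_n(\theta)-f(\theta)|>t\}\le C\exp(-cn\min\{t,t^2\}).\tag{11}$$

By (8), $\Lambda_n\le2^{Cn}$ on $\Omega_n$. For $1\le i\le Cn$, put

$$\Lambda=2^i,\qquad\delta=n^{-8},\qquad t=C_1\sqrt{\log(n\Lambda)/n}.$$

Cover $\Theta$ by $C(n^8\Lambda)^d$ balls of radius $\delta/\Lambda$ with centers in $\Theta$. For a center $\theta_0$, let $B$ be the set of $(w,z)$ at which (7) differs from $f(\theta_0)$ by more than $2t$. On $B^\delta$, the difference exceeds $t$.

Apply Theorem 2.1 conditionally on the signs, and then apply (11). If $C_1$ is large, the resulting probability is at most $C(n\Lambda)^{-8d-3}$. These bounds are summable over the balls, $i$, and $n$. The Borel–Cantelli lemma and the Lipschitz continuity of $f$ give (9), on choosing for each $\theta$ the least $i\ge1$ with $\Lambda_n(\theta)\le2^i$.

(ii) Sufficiency of (10) follows from (9). For necessity, we distinguish two cases.

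*Case 1: $\gamma\equiv0$.* Suppose that (1) holds for all measures (7), and fix $\epsilon>0$. The continuous functions $a_m/m$ decrease to zero along $m=2^j$. By Dini's theorem, there is an $m$ with $a_m\le\epsilon m$ on $\Theta$. The uniform law gives, for all large $n$ and all $\theta$,

$$\sum_{k=m}^n\log^+\|A(u_k)\cdots A(u_{k-m+1})\|\le2\epsilon mn.$$

For each $\theta$, some residue class of $k$ modulo $m$ contributes at most $2\epsilon n$. Every product $A(u_k)\cdots A(u_j)$ with $j\le k\le n$ consists of blocks from this class and at most $2m$ further factors. Its norm is therefore at most $C^{2m}e^{2\epsilon n}$. By (4) and (8),

$$\sup_\theta\Lambda_n(\theta)=O(n^4e^{2\epsilon n}).$$

Since $\epsilon$ is arbitrary, (10) holds.

*Case 2: $\gamma=\gamma(\theta_0)>0$ for some $\theta_0$.* We show that (1) fails for some measure (7). Let $V_n$ be the set of points of $\Theta$ within $1/n$ of $\theta_0$. Its volume is at least $cn^{-d}$. On $V_n$, the transition probabilities vary by factors $1+O(1/n)$, so the law of $W_n(\theta)$ is at most a constant times the law of $W_n(\theta_0)$.

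Put $\Pi_n=A(u_n)\cdots A(u_1)$. By the subadditive ergodic theorem at $\theta_0$, we have $\|\Pi_n\|\ge e^{3\gamma n/4}$ with probability tending to one, uniformly over $\theta\in V_n$.

Condition on such a history, and choose $e$ with $\|\Pi_n\mathbf 1_e\|\ge ce^{3\gamma n/4}$. For large $n$, there must be an initial clock of type $e$ that expires at some step $k\le n$, since otherwise $\Pi_n\mathbf 1_e$ is $0$ or $\mathbf 1_e$. By (8), the vector $\theta_e\,\partial y_n/\partial\theta_e$ is a linear combination of the lengths of the clocks of type $e$. The initial one has coefficient $\Pi_n\mathbf 1_e$, and it is the only one whose length involves $\tau_k$. Expressed in the gaps by (3), this vector therefore has coefficient

$$v_e(s_{k-1})\,\Pi_n\mathbf 1_e$$

on $\tau_k$.

Given the history, the gaps are independent exponential variables with bounded rates. Indeed, their joint density on the positive orthant is the exponential of an affine function. The entries of $y_n$ for active events are gaps, so conditioning on all gaps except $\tau_k$ shows that

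$$\mathbb P\{\Lambda_n(\theta)<e^{\gamma n/2}\mid W_n(\theta)\}\le Ce^{-\gamma n/4}.$$

By Fubini's theorem and Markov's inequality, with probability tending to one, $\Lambda_n\ge e^{\gamma n/2}$ on at least half the volume of $V_n$.

On $\Omega_n$, all gaps of actual runs lie in $[0,Cn^3]$. The parameters that produce a given history with $\Lambda_n\ge e^{\gamma n/2}$ thus lie in a slab of width $Cn^3e^{-\gamma n/2}$. Comparing volumes, we find that, with probability tending to one, at least $e^{\gamma n/3}$ different histories occur as $\theta$ varies.

A history is determined by the sets $\{k\le n:u_k=u\}$, where $u$ ranges over the finitely many transitions. For some $u$, at least $e^{cn}$ different such sets occur. Sauer's lemma (Ref. 15) states that a family of more than $\sum_{i<j}\binom ni$ subsets of $\{1,\dots,n\}$ cuts out all subsets of some set of size $j$. Our family therefore cuts out all subsets of a set $J$ with $|J|\ge c_1n$. Both $u$ and $J$ are independent of the signs.

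Using only the signs in $J$, choose $\theta$ so that, for $k\in J$, we have $u_k=u$ exactly when $\sigma_k=1$. The signs outside $J$ are independent of this choice. By Chebyshev's inequality, with probability tending to one,

$$n^{-1}\sum_{k=1}^n\sigma_k\,1\{u_k(\theta)=u\}\ge c_1/4.$$

The left-hand side is a measure of the form (7) with $f\equiv0$. There are finitely many $u$, so (1) fails for at least one of them. By part (i), (10) fails as well. □

We next drop Assumption 3.1 and turn to the gradient condition (2). Consider

$$f_n(\theta)=n^{-1}\sum_{k=1}^n[r(u_k)+b(s_{k-1})\tau_k],$$

where $r$ and $b$ are bounded by a polynomial in $n$ on histories of length $n$. Queue lengths are an example. Let $G_n(\theta)$ be the IPA estimate, that is, the gradient of this expression with the history frozen.

**Assumption 3.2.** The speeds of active clocks are bounded away from zero, and no transition lowers the speed of a continuing clock.

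**Theorem 3.2.** Suppose that Assumption 3.2 holds, and let $Y_n$ be $f_n$ or $G_n$. Suppose that, for a deterministic function $Y$ and all $t,p>0$,

$$\sup_{\theta\in\Theta}\mathbb P\{\|Y_n(\theta)-Y(\theta)\|>t\}=O(n^{-p}).\tag{12}$$

Then $Y$ is continuous, and $Y_n\to Y$ uniformly w.p.1. If (12) holds for both $f_n$ and $G_n$, and the $f_n$ are continuous w.p.1, then $f$ is continuously differentiable and (2) holds.

**Remark 3.2.** By Rosenthal's inequality, (12) holds if the summands are regenerative for each $\theta$ and every moment of the cycle lengths and absolute cycle sums is bounded over $\Theta$. No supremum over $\theta$ is taken inside an expectation. Property (2) is the uniform-convergence hypothesis of the gradient-descent theorem in Ref. 1 (Theorem 2.1 there).

**Proof of Theorem 3.2.** The scheduled time of a clock is the current time plus its reading divided by its speed. At an event at time $T$, a continuing clock whose speed rises from $v$ to $v^+$ has its scheduled time $t$ replaced by $T+(v/v^+)(t-T)$. This is a convex combination of two scheduled times. A new clock of length $\ell$ is scheduled at $T+\ell/v^+$. By induction,

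$$|M_w^{-1}x|\le Cn|x|,\qquad\text{for all }x.$$

On $\Omega_n$, we thus have $\Lambda_n\le Cn^4$ and $|Z_n|\le Cn^3$.

The gradient of a clock length $\ell$ is $\nabla\alpha_e+(\ell-\alpha_e)\nabla\beta_e/\beta_e$. Hence $Y_n(\theta)=\Phi_n(\theta,W_n(\theta),Z_n(\theta))$, where $\Phi_n(\cdot,w,\cdot)$ is deterministic and has a Lipschitz constant polynomial in $n$ on $\Theta\times\{|z|\le n^4\}$.

Fix $t>0$. Apply Theorem 2.1 with $\Lambda=Cn^4$, with $\delta$ a sufficiently high power of $1/n$, and with

$$B=\{(w,z):|z|\le Cn^3,\ \|\Phi_n(\theta_0,w,z)-Y(\theta_0)\|>2t\}.$$

On $\Omega_n$, outside an event of probability $O(n^{-p})$, we obtain $\|Y_n(\theta)-Y(\theta_0)\|\le3t$ throughout the ball of radius $\delta/\Lambda$ about $\theta_0$. Comparing with (12) at a fixed $\theta$ in this ball gives $\|Y(\theta)-Y(\theta_0)\|\le4t$ for large $n$, uniformly in $\theta$ and $\theta_0$. Thus $Y$ is continuous. Polynomially many balls cover $\Theta$, so the Borel–Cantelli lemma gives uniform convergence.

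Finally, at most $|\mathcal E|^n$ histories are compatible with given routing numbers. A continuous $f_n$ is therefore piecewise affine and Lipschitz continuous. By Fubini's theorem, w.p.1 all gaps are positive for almost every $\theta$, and then $\nabla f_n(\theta)=G_n(\theta)$. The generalized gradient is the convex hull of the limits of these gradients (Ref. 16), so it converges uniformly to the continuous limit of $G_n$. The mean-value theorem identifies this limit with $\nabla f$, as in Lemma 3.1 of Ref. 1. □

## 4. Networks with Processor Sharing

Consider a closed network with $N$ customers, $d\ge2$ stations, and an irreducible routing matrix. Service requirements at station $a$ are exponential with mean $\theta_a$, and $\Theta$ is a box in $(0,\infty)^d$. At a *processor-sharing* station with $k$ customers, each is served at speed $1/k$. At an *infinite-server* station, each is served at speed one. Every station is of one of these two kinds.

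The state lists the positions of the customers. Each customer has its own streams of random numbers for service and routing. This is a Markovian system in the sense of Section 3. We study

$$f_n(\theta)=T_n(\theta)/n,$$

whose limit $f(\theta)$ is the reciprocal of the total throughput.

**Theorem 4.1.** For these networks, the following statements hold.

(i) The functions $f_n$ are continuous and piecewise linear, and $\mathbb E\nabla f_n(\theta)=\nabla\mathbb Ef_n(\theta)$.

(ii) If $N\le2$, or if there is no processor-sharing station, then

$$\sup_\theta|f_n(\theta)-f(\theta)|=O\big(\sqrt{\log n/n}\big),\qquad\text{w.p.1}.$$

(iii) Suppose that $N\ge3$ and that station 1 is processor sharing. Then, for every fixed $\theta$,

$$\limsup_{n\to\infty}n^{-1}\log|\partial f_n(\theta)/\partial\theta_2|>0,\qquad\text{w.p.1}.\tag{13}$$

Moreover, there is a constant $c_*>0$ such that, for every nondegenerate segment $I\subset\Theta$ parallel to the $\theta_2$-axis,

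$$\limsup_{n\to\infty}\ \min_{\theta\in I}\,[f_n(\theta)-f(\theta)]\le-c_*,\qquad\text{w.p.1}.\tag{14}$$

**Remark 4.1.** In case (iii), let $h$ be any continuous deterministic cost, such as the price of service capacity. Applying (14) to short segments through a minimizer of $f+h$ gives

$$\limsup_{n\to\infty}\ \min_\Theta(f_n+h)\le\min_\Theta(f+h)-c_*,\qquad\text{w.p.1}.$$

Lengthening the run does not remove this error.

We first describe the propagation of perturbations. With the history frozen, the work that each customer has received in its current service is affine in time and in $\theta$. Let $x\in\mathbb R^N$ be minus its derivative with respect to $\theta_2$ at fixed time. This vector is constant between events.

Suppose that customer $j$ completes a service at time $T$, and that the speed vector changes from $v$ to $v^+$. Let $\hat\xi$ be the value $\xi$ of that service if it took place at station 2, and zero otherwise. With a prime denoting the derivative in $\theta_2$,

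$$T'=\frac{x_j+\hat\xi}{v_j},\qquad x^+=P(x+\hat\xi\mathbf 1_j),\qquad P=\mathrm{Id}+\frac{(v^+-v)\mathbf 1_j^T}{v_j}.\tag{15}$$

The matrix $P$ is the unique linear map that fixes the hyperplane $x_j=0$ pointwise and sends $v$ to $v^+$. Consecutive moves of one customer therefore have the same matrix as a direct move. Also,

$$\det P=v_j^+/v_j=\Psi(s^+)/\Psi(s),\tag{16}$$

where $\Psi(s)$ is the product of $1/k!$ over the occupancies $k$ of the processor-sharing stations.

Let $s^*$ be the state with all customers at station 1. An *excursion* is a piece of history between consecutive visits to $s^*$. The product $H$ of its matrices satisfies $H\mathbf 1=\mathbf 1$ and $\det H=1$. It thus acts with determinant one on $\mathbb R^N/\mathbb R\mathbf 1$, which we equip with the norm $[x]=\min_t|x-t\mathbf 1|$.

**Lemma 4.1.** Under the hypotheses of (iii), the following statements hold.

(a) The excursion matrices generate an unbounded group on $\mathbb R^N/\mathbb R\mathbf 1$, which preserves no finite union of nonzero proper subspaces.

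(b) There are $N$ excursions and a constant $c_0>0$ such that, for each $x$, one of their matrices satisfies $|\mathbf 1^THx|\ge2c_0|Hx|$.

**Proof.** (a) Let customer $i$ move to station 2, then customer $j$. Then let $i$ return, and then $j$. All moves follow simple routes. In the coordinates ($i$, $j$, each other customer), the three intermediate speed vectors are proportional to

$$(p,1,1),\qquad(q,q,1),\qquad(1,p,1).$$

Here $p=N-1$, and $q$ is $(N-2)/2$ or $N-2$, according to the kind of station 2. Modulo the current speed vector, a move replaces $x$ by its representative that vanishes at the moving customer. The first move fixes $(0,1,0)$, and the next three give

$$(0,1,0)\mapsto(-p,0,-1)\mapsto(0,p,p/q-1)\mapsto(-1,0,p/q-2).$$

The vectors $\mathbf 1$ and $\mathbf 1_k$, $k\ne i,j$, are fixed. Hence this excursion acts on the quotient by

$$x\mapsto x+\kappa(x_i-x_j)(\mathbf 1_i+\mathbf 1_j),\qquad\kappa=p/q-1>0.$$

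Its $m$th power has $m\kappa$ in place of $\kappa$, so the group is unbounded.

If a finite union of subspaces is invariant, then a common power of these maps preserves each maximal member $V$ of the union. A nonzero $V$ contains a vector with $x_i\ne x_j$ for some $i,j$, and hence contains $\mathbf 1_i+\mathbf 1_j$. It then contains $\mathbf 1_i+\mathbf 1_k$ and $\mathbf 1_j+\mathbf 1_k$ for every other $k$. Since $N\ge3$, these vectors span the whole space.

(b) Move all customers to station 2. Let $B$ be the invertible matrix of these moves, and let $\bar v$ be the resulting common speed. Return the customers one at a time, starting with $i$. After its return, the entry of customer $i$ is $(Bx)_i/\bar v$. By (15), later arrivals do not change the sum of the entries of the customers at station 1, because the total speed there remains one. Thus

$$\mathbf 1^THx=(Bx)_i/\bar v.$$

Choose $i$ to maximize $|(Bx)_i|$. □

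We use Furstenberg's theorem in the following form (Ref. 17; Ref. 18, Part A, Chapter III). Let $H_1,H_2,\dots$ be iid matrices of determinant one with $\mathbb E\log\|H_1\|<\infty$, whose support generates a group with the properties in (a). Then there is a $\gamma_0>0$ such that

$$m^{-1}\log\big([H_m\cdots H_1x]/[x]\big)\to\gamma_0$$

w.p.1 for each nonzero $x$, and the expectations converge uniformly in $x$.

For fixed $\theta$, the excursions are iid, and their lengths have geometric tails uniformly over $\Theta$. It follows that, for every $K$, there is an $L$ with

$$\mathbb E_\theta\log\big([H_L\cdots H_1x]/[x]\big)\ge K,\qquad\text{for all }\theta\in\Theta\text{ and }[x]>0.\tag{17}$$

Indeed, by continuity, each $\theta$ has a neighborhood in which (17) holds with $K=1$ and some $L$. Replacing $L$ by $kL$ gives the lower bound $k$. A finite cover and a common multiple complete the argument.

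**Proof of Theorem 4.1.** (i) Let $\theta^l\to\theta$. The cumulative work received by each customer increases at a rate between $1/N$ and $1$. Any locally uniform limit of these trajectories is therefore at the end of a service only at isolated times. Between those times it follows the dynamics at $\theta$, so it is the trajectory at $\theta$. Hence the event times converge, and $f_n$ is continuous.

There are finitely many histories, so $f_n$ is piecewise linear. By (15), and its analog for the other stations, the Lipschitz constant is at most $C^n$ times a sum of finitely many $\xi$. At a fixed $\theta$, all gaps are positive w.p.1. Dominated convergence gives unbiasedness.

(ii) If $N=1$, or if no station shares its processor, then every $P$ is the identity. Let $N=2$. In the bases $(v(s),\mathbf 1_1)$, each $P$ is triangular. By (16), its diagonal entries are $1$ and $\phi(s^+)/\phi(s)$ for a positive function $\phi$. Products of at most $n$ consecutive matrices thus have norm $O(n)$. In all these cases, $\Lambda_n$ is polynomially bounded on $\Omega_n$, and Theorem 3.1(i) applies.

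(iii) We keep the other coordinates fixed and write $\theta$ for $\theta_2$. The first step proves (13). The remaining steps construct parameters at which the run is atypically fast.

*Step 1: Growth at a fixed parameter.* Condition on the infinite history. The holding times are then independent exponential variables with bounded rates. Let $\tau_k$ be the first holding time during which exactly one customer $j$ is at station 2.

If the $n$th event, $n\ge k$, is a visit to $s^*$, then (3) and (15) express $x$ as a linear function of the holding times. The coefficient of $\tau_k$ is

$$(v_j/\theta)\,P_n\cdots P_k\mathbf 1_j.$$

The vector $\mathbf 1_j$ is not parallel to the speed vector, so this coefficient is nonzero in the quotient. By Furstenberg's theorem, its quotient norm grows exponentially along the visits.

At the $m$th visit, the conditional probability that $[x]$ is smaller than $m^{-2}$ times this norm is $O(m^{-2})$. Hence $[x]$ grows exponentially along the visits w.p.1. The visits have positive frequency and $|x|\le2\sum_{l\le n}|T_l'|$, so (13) follows.

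*Step 2: The construction.* We run the simulation while occasionally changing a trial value of $\theta$. We observe only the routing decisions, the completed services, and lower bounds on the services in progress. Given these observations, the excesses over the lower bounds are independent exponential variables. All past holding times will remain positive at the trial value. By Lemma 2.1, the history constructed so far is then the history of the actual run at that value.

The construction uses an integer $L$ and a number $\epsilon\le1/(4N)$, both chosen below, and a large number $R$. The constants in the estimates will not depend on $R$ or $I$.

Start at an interior point of $I$, and run until a visit to $s^*$ with $\log[x]\ge R$. Step 1 shows that such a visit occurs. Choose $\rho_0>0$ so that all values within $\rho_0$ of $\theta$ lie in $I$ and give positive past holding times.

Stage $i=0,1,\dots$ begins at a visit to $s^*$, with a vector $x^i$ and a radius $\rho_i$. Call the stage *ready* if

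$$\rho_i[x^i]\ge2\epsilon\qquad\text{and}\qquad|\mathbf 1^Tx^i|\ge c_0|x^i|.\tag{18}$$

Run for one time unit. If the stage is ready and no event has occurred, make an *adjustment*: set the time back by $N\epsilon$, and replace $\theta$ by $\theta+\eta$, where

$$\eta=-\epsilon\operatorname{sign}(\mathbf 1^Tx^i)/|x^i|.$$

In either case, run for one more time unit, then until the next visit to $s^*$, and then for $L$ further excursions. This ends the stage. Put

$$\rho_{i+1}=\min\Big\{\rho_i/2,\ \min_k\frac{\tau_k}{2|\tau_k'|}\Big\},\tag{19}$$

where $k$ ranges over the holding times of the stage, evaluated at the current trial value.

We check that an adjustment is legitimate. By (18), $|\eta|\le\rho_i/2$, so all past holding times remain positive. The last event time has derivative $Nx^i_j$, where $j$ is the customer that moved last. It therefore shifts by at most $N\epsilon$, and the new time exceeds it by at least $1/2$.

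The requirements of the services in progress do not change, since all customers are at station 1. The work received by customer $j$ decreases by $h_j=\epsilon+\eta x_j^i$, and

$$0\le h_j\le2\epsilon,\qquad\sum_jh_j\le N\epsilon-c_0\epsilon.\tag{20}$$

Customer $j$ cannot complete its service until it has made up this deficit, after which it has its usual completion rate. All deficits disappear within time $2N\epsilon<1$. The last $L$ excursions of the stage thus have their usual law.

By (19), all values within $\rho_{i+1}$ of the new trial value again lie in $I$ and give positive past holding times. The trial values converge, because $\rho_i\le2^{-i}\rho_0$.

*Step 3: Expansion persists.* Let stage $i$ have $\nu_i$ events, running time $t_i\ge2$, and shortest holding time $\mu_i$. For a large constant $C_1$, put

$$\zeta_i=C_1(\nu_i+\log t_i)+\log^+(1/\mu_i).$$

Write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on the observations before the stage. The variables $\nu_i$ and $t_i$ have uniformly exponential conditional tails. Completion rates are bounded, so $\mathbb P_i\{\mu_i<t\}\le Ct\,\mathbb E_i\nu_i$. Hence $\mathbb E_i\zeta_i^2\le C$, with a constant depending on $L$ but not on $\epsilon$.

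Let $K_i$ be the product of the matrices of the stage. Every station-2 service completed in the stage starts within it, after any adjustment, and so has $\xi\le Ct_i$. By (15),

$$x^{i+1}=K_ix^i+b_i,\qquad|b_i|\le e^{\zeta_i},\qquad|\tau_k'|/\tau_k\le e^{\zeta_i}([x^i]+1).\tag{21}$$

For the last bound, note that adding a multiple of $\mathbf 1$ to $x^i$ adds the same number to all event-time derivatives, and so leaves each $\tau_k'$ unchanged.

Put $\chi_i=\log([K_ix^i]/[x^i])$, with $\chi_i=3$ if $[x^i]=0$. Then $|\chi_i|\le\zeta_i$. The part of the stage before its last $L$ excursions contributes at least $-C$ to $\mathbb E_i\chi_i$, independently of $L$ and $\epsilon$. By (17), we can fix $L$ so that $\mathbb E_i\chi_i\ge3$.

By (21), whenever $\log[x^i]\ge2\zeta_i+1$, we have

$$\log[x^{i+1}]\ge\log[x^i]+\chi_i-1.\tag{22}$$

Let $F_R$ be the event that, for all $i\ge0$,

$$\sum_{l<i}(\chi_l-2)\ge-R/2,\qquad2\zeta_i+1\le R/2+i.$$

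The Hájek–Rényi inequality for martingales and Chebyshev's inequality give

$$\mathbb P(F_R^c)\le C\sum_{i\ge0}(R/2+i)^{-2}=O(1/R).$$

On $F_R$, induction shows that (22) holds and that $\log[x^i]\ge R/2+i$ for every $i$.

*Step 4: Adjustments have positive frequency.* By (19), (21), and (22), on $F_R$ we have $-\log(\rho_i[x^i])\le Q_i$, where

$$Q_0=\log^+\big(1/(\rho_0[x^0])\big),\qquad Q_{i+1}=\max\{Q_i+2-\chi_i,\ 2\zeta_i+3\}.$$

For $\bar Q>0$, let $V(t)=t^2/(2\bar Q)$ if $|t|\le\bar Q$, and $V(t)=|t|-\bar Q/2$ otherwise. We have $V(\max\{s,t\})\le V(s)+V(t)$, and $V'$ is Lipschitz with constant $1/\bar Q$. Since $\mathbb E_i(2-\chi_i)\le-1$,

$$\mathbb E_iV(Q_{i+1})-V(Q_i)\le-1\{Q_i\ge\bar Q\}+C/\bar Q.$$

The increments of $V(Q_i)$ are bounded by $C\zeta_i$, and $V\ge0$. By the strong law for martingales, the stages with $Q_i\ge\bar Q$ have upper frequency at most $C/\bar Q$.

Next, consider the vector $x$ at the start of the last excursion of stage $i$. With conditional probability at least some $p_0>0$, that excursion is the one supplied for $x$ by Lemma 4.1(b). In that case, $x^{i+1}=Hx+b$ with $|b|\le e^{\zeta_i}$. On $F_R$, the ratio $|b|/|x^{i+1}|$ tends to zero, since $\zeta_i=o(i)$ w.p.1. The second condition in (18) therefore holds with lower frequency at least $p_0$.

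Fix $\bar Q$ with $C/\bar Q\le p_0/2$, and require $2\epsilon\le e^{-\bar Q}$. Then ready stages have lower frequency at least $p_0/2$. A ready stage has an adjustment with conditional probability $e^{-1/\theta_1}$, and $\mathbb E_i\nu_i\le C$. If $D_n$ is the number of adjustments before the $n$th event, it follows that

$$\liminf_{n\to\infty}D_n/n\ge p_1>0,\qquad\text{w.p.1 on }F_R.\tag{23}$$

*Step 5: Each adjustment saves time.* Let $\lambda_j(s)$ be the usual completion rate of customer $j$ in state $s$. The Poisson equation of the jump chain has a unique solution $\psi_\theta$ with $\psi_\theta(s^*)=0$ and

$$\sum_j\lambda_j(s)\Delta_j(s)=1,\qquad\Delta_j(s)=f(\theta)+\psi_\theta(s)-\sum_{s'}p(s'|s,j)\psi_\theta(s').$$

These quantities are bounded over $\Theta$. By symmetry among the customers, $\lambda_j(s^*)\Delta_j(s^*)=1/N$.

Let $\theta^{(k)}$ be the trial value at the $k$th event. Consider the process

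$$(\text{total running time})-\sum_{\text{past events }k}f(\theta^{(k)})+\psi_\theta(\text{current state}).\tag{24}$$

It does not jump at adjustments, because $\psi_\theta(s^*)=0$. By the Poisson equation, its drift is the sum of $\lambda_j\Delta_j$ over the customers that currently have a deficit.

After an adjustment, the integrated drift is $O(\epsilon)$ in every case. If no event occurs in the next $2N\epsilon$ time units, customer $j$ has a deficit for time $Nh_j$, and the integrated drift is exactly $\sum_jh_j$. The opposite case has conditional probability $O(\epsilon)$. By (20), the integrated drift minus the setback $N\epsilon$ has conditional mean at most

$$-c_0\epsilon+C\epsilon^2.$$

Fix $\epsilon$ small enough that this is at most $-c_0\epsilon/2$.

At the $n$th event, the total running time minus the total setback equals $T_n(\theta^{(n)})$. Apply the strong law for martingales to (24) minus its integrated drift, and to the centered contributions of the adjustments. Both have increments with bounded conditional second moments. We obtain

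$$T_n(\theta^{(n)})-\sum_{k\le n}f(\theta^{(k)})\le-(c_0\epsilon/2)D_n+o(n),\qquad\text{w.p.1}.$$

The trial values converge, so the sum equals $nf(\theta^{(n)})+o(n)$. By (23), inequality (14) holds w.p.1 on $F_R$, with $c_*=c_0\epsilon p_1/2$. This constant does not depend on $R$ or $I$. Letting $R\to\infty$ completes the proof. □

**Remark 4.2.** The failure depends on how the network is simulated. If all clocks are redrawn after each event, the law of each run is unchanged, while every matrix $A(u)$ in (8) is zero. Theorem 3.1(i) then gives (1), although the sample functions are in general no longer continuous.

## 5. Conclusions

For finite Markovian systems parametrized by their mean clock lengths, uniform convergence of all the performance measures (7) is equivalent to uniform subexponential growth of the IPA derivatives. The same derivatives bound the error at whatever parameter an optimizer returns. Closed networks with processor sharing and customer-specific streams show that regeneration, product form, continuous sample functions, and unbiased gradients do not together ensure consistency of sample-path optimization.

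Necessity has been proved only for exponential clocks and finite state spaces, and clock distributions with atoms are outside the comparison inequality. The negative results concern optimization over a continuum of parameters; by (11), a fixed finite grid is unaffected. The exact size of the limiting error in (14) remains to be determined.

## References

1. Shapiro, A., and Wardi, Y., *Convergence Analysis of Gradient Descent Stochastic Algorithms*, Journal of Optimization Theory and Applications, Vol. 91, pp. 439–454, 1996.
2. Robinson, S. M., *Analysis of Sample-Path Optimization*, Mathematics of Operations Research, Vol. 21, pp. 513–528, 1996.
3. Ho, Y. C., and Cao, X. R., *Perturbation Analysis of Discrete Event Dynamic Systems*, Kluwer, Boston, Massachusetts, 1991.
4. Glasserman, P., *Gradient Estimation via Perturbation Analysis*, Kluwer, Boston, Massachusetts, 1991.
5. Baskett, F., Chandy, K. M., Muntz, R. R., and Palacios, F. G., *Open, Closed, and Mixed Networks of Queues with Different Classes of Customers*, Journal of the ACM, Vol. 22, pp. 248–260, 1975.
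6. Duffie, D., and Singleton, K. J., *Simulated Moments Estimation of Markov Models of Asset Prices*, Econometrica, Vol. 61, pp. 929–952, 1993.
7. Santos, M. S., *Consistency Properties of a Simulation-Based Estimator for Dynamic Processes*, Annals of Applied Probability, Vol. 20, pp. 196–213, 2010.
8. Tian, L., and Royset, J. O., *Lipschitzian SLLNs for Random Functions*, arXiv:2607.20411, 2026.
9. Metz, L., Freeman, C. D., Schoenholz, S. S., and Kachman, T., *Gradients Are Not All You Need*, arXiv:2111.05803, 2021.
10. He, Z., *Simulation-Optimization of Systems of Optimizers: Exploiting the Inner Optimization's Geometry*, arXiv:2608.18129, 2026.
11. Gorodetski, A., and Kleptsyn, V., *Parametric Furstenberg Theorem on Random Products of SL(2,ℝ) Matrices*, arXiv:1809.00416, 2018.
12. Stollmann, P., *Wegner Estimates and Localization for Continuum Anderson Models with Some Singular Distributions*, Archiv der Mathematik, Vol. 75, pp. 307–311, 2000.
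13. Vapnik, V. N., and Chervonenkis, A. Y., *On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities*, Theory of Probability and Its Applications, Vol. 16, pp. 264–280, 1971.
14. Ott, E., Grebogi, C., and Yorke, J. A., *Controlling Chaos*, Physical Review Letters, Vol. 64, pp. 1196–1199, 1990.
15. Sauer, N., *On the Density of Families of Sets*, Journal of Combinatorial Theory, Series A, Vol. 13, pp. 145–147, 1972.
16. Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, New York, 1983.
17. Furstenberg, H., *Noncommuting Random Products*, Transactions of the American Mathematical Society, Vol. 108, pp. 377–428, 1963.
18. Bougerol, P., and Lacroix, J., *Products of Random Matrices with Applications to Schrödinger Operators*, Birkhäuser, Boston, Massachusetts, 1985.
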